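# FALL AND REBOUND: HOW ADAM DRIVES THE ENTROPY OF REWARD-NEUTRAL TOKENS IN GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under group relative policy optimization (GRPO), token entropy can fall and then climb past its starting value while correct solutions stay concentrated in few families. Gradient-flow theory accounts for the concentration, but gives no drift to parameters that do not affect the reward. We prove that Adam supplies such a drift, and that the drift changes sign at accuracy one half.

Consider a reward-neutral token that has its own logits and is drawn once per rollout. Train it on-policy with groups of at least three, and suppose that groups with mixed rewards keep occurring. For every constant learning rate and all Adam constants with $\beta_1^2<\beta_2$, the token almost surely becomes deterministic if the upper limit of accuracy is below one half. It almost surely does not if the lower limit is above one half.

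Adding such tokens to the standard finite-mode model produces both empirical trends. Correct-family entropy tends to zero. For small learning rates, wording entropy first falls near zero, provided the prompt is hard enough and each position starts with a majority token. Its long-run average over mixed groups is then nearly $\log 2$ per token or more, whereas plain gradient ascent gives zero. For small learning rates and $\beta_2$ near one, we derive the drift for any smooth wording model and determine its entropy sign for prefix trees and a class of shared linear heads.

## 1 INTRODUCTION

Reinforcement learning with verifiable rewards trains a language model on its own samples, scored by an automatic checker (Shao et al., 2024). Such runs are commonly monitored through token entropy, which has been proposed as a predictor of accuracy (Cui et al., 2025). Reading this signal requires knowing what moves it.

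The paper *Winner-Take-All* (Anonymous, 2027) reports a run in which solution diversity and token entropy separate. Correct solutions concentrate early and recover only in part. Token entropy falls and later exceeds its initial level, although there is no entropy bonus or KL penalty. That paper proves concentration in a mean-field model and shows that token entropy also counts variation in wording. It leaves the cause of the rebound open.

Expected gradients give no force on wording that the verifier ignores. However, the optimizer normally used is Adam (Kingma & Ba, 2015), whose update is nonlinear in the sampled gradient.

Take a group of sixteen rollouts with one error. A rare, harmless token lands in a correct rollout fifteen times out of sixteen and receives a small positive advantage. Otherwise it receives a negative advantage fifteen times as large. These gradients cancel in expectation. Adam gives isolated gradients of either size about the same displacement, so the rare token gains probability. In a group with one success, the signs reverse. We turn this observation into an almost-sure threshold for the sampled algorithm.

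**Relation to prior work.** The finite-mode model and its winner-take-all limit are due to Rad et al. (2026). Anonymous (2027) derives its entropy laws, including the terminal exponent $M/(M+1)$.

Adam's bias under asymmetric noise is known (Reddi et al., 2018). Dereich & Jentzen (2024) introduced its mean vector field. Dereich et al. (2025) show, for a class of quadratic problems, that Adam finds the minimizer exactly when the data are symmetric. Cheng et al. (2026) compute the skewness of group-normalized advantages.

Other accounts of entropy drift use clipping (Park et al., 2025) or sampler mismatch (Wang et al., 2026). Closest to ours, Decugis et al. (2026) show that one step of sign descent moves unsampled tokens in a direction set by the mean advantage. That term vanishes in our main model. Our effect comes from the shape of exactly centered, on-policy advantages. We know of no earlier result that determines its long-run consequence for entropy.

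**Contributions.**

- **We prove an almost-sure entropy threshold for neutral tokens with their own logits.** For single-prompt GRPO it lies at accuracy one half. As errors vanish, a worse binary alternative also survives, up to a sharp error ratio (Section 3).
- **We prove family collapse and an entropy rebound in one model.** The result uses finite groups and a small constant learning rate. Replacing Adam by gradient ascent removes the rebound in long-run average (Section 4).
- **We derive the small-step drift for smooth wording models.** To first order in $1-\beta_2$, it is governed by the third moments of the advantage and the score (Section 5).

## 2 Families, wording, and the Adam update

A response consists of a mode and a wording. There are $K$ correct and $M$ incorrect modes, drawn from a softmax with logits $\theta$. The reward is one exactly when the mode is correct. Following Anonymous (2027), let $p$ be the error probability and $R=1-p$ the accuracy. Let $y$ be the distribution of the mode given correctness, and $H_y$ its entropy.

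The wording has $L$ positions, which we call *slots*. Each slot has its own logits $x\in\mathbb R^V$, with $V\ge2$, and independently draws a token from $u=\operatorname{softmax}(x)$. Write $H_w$ for the mean entropy of the slots. The entropy per token of the whole response differs from $H_w$ by $O(1/L)$. We call this the *mode–wording model*.

At each step, GRPO draws $G\ge3$ independent responses. If $k$ of them are correct and $0<k<G$, the advantages, including the factor $1/G$, are

$$A_i=\frac1G\sqrt{\frac{G-k}{k}}\quad\text{(correct)},\qquad A_i=-\frac1G\sqrt{\frac{k}{G-k}}\quad\text{(incorrect)}. \tag{2.1}$$

Otherwise all advantages vanish. A step is *informative* if $A\ne0$. The gradient is $g=\sum_iA_i\nabla\log\pi(X_i)$. Since $\sum_iA_i=0$, the gradient of logit $a$ in a slot with sampled tokens $W_i$ is

$$g_a=\sum_iA_i\mathbf 1\{W_i=a\}. \tag{2.2}$$

The same formula holds for the mode logits.

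Adam updates each coordinate at every step, starting from $m_0=v_0=0$:

$$m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,$$

$$x_n=x_{n-1}+\eta\,\frac{m_n/(1-\beta_1^n)}{\varepsilon+\sqrt{v_n/(1-\beta_2^n)}}. \tag{2.3}$$

Throughout, $\eta>0$, $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, and $\varepsilon\ge0$, with $0/0=0$. These conditions include the usual defaults. Initial logits are finite. There is no clipping, regularization, or weight decay.

Apart from bias correction, a single gradient $g$ surrounded by zeros causes total displacement $\eta\psi(g)$, where

$$\psi(g)=\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j\,g}{\varepsilon+\sqrt{1-\beta_2}\,\beta_2^{j/2}|g|}. \tag{2.4}$$

This function is odd, bounded, and nondecreasing. The ratio $\chi(g)=\psi(g)/g$ is strictly decreasing for $g>0$. When $\varepsilon=0$, $\psi$ is a multiple of the sign function.

## 3 An entropy threshold at accuracy one half

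Our first result concerns one slot and allows the rest of training to be arbitrary. Let $\mathcal F_n$ be the history through step $n$. At step $n$, a batch of $B$ rollouts receives an advantage vector $A_n$ from a fixed finite set of zero-sum vectors. The batch may contain several prompts.

The slot is *neutral* if its $B$ tokens are independent draws from $u_{n-1}$, given $\mathcal F_{n-1}$ and $A_n$. Define

$$\nu_n=\Pr(A_n\ne0\mid\mathcal F_{n-1}),\qquad \mu_n=\mathbb E\Big[\sum_i\psi(A_{n,i})\,\Big|\,\mathcal F_{n-1}\Big]. \tag{3.1}$$

Let $t_k$ be the $k$th informative step. For an entropy sequence $H_n$, put

$$\langle H\rangle_k=\frac1k\sum_{j\le k}H_{t_j-1}.$$

*Theorem* 3.1 (Collapse and persistence). Let a neutral slot be trained by (2.2)–(2.3), and let $H_n=H(u_n)$. The following hold almost surely on the event that infinitely many steps are informative.

(a) If $\mu_n\le-\gamma\nu_n$ for some $\gamma>0$ and all large $n$, then $u_n$ converges to a point mass.

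(b) If $\mu_n\ge\gamma\nu_n$ for some $\gamma>0$ and all large $n$, then $\limsup H_n>0$. Moreover, there are $h_0,\eta_0>0$ such that

$$\liminf_k\langle H\rangle_k\ge h_0\qquad\text{whenever }\eta\le\eta_0.$$

These constants depend on $\gamma$, but not on $\eta$ or the initial logits.

(c) Suppose that each step uses one GRPO group, with any adapted accuracy process $R_n$. Then (a) applies if $\limsup R_n<1/2$, and (b) applies if $\liminf R_n>1/2$. If $R_n\to1$, then for each $\xi>0$ and all sufficiently small $\eta$,

$$\liminf_k\langle H\rangle_k\ge\log2-\xi. \tag{3.2}$$

**Proof sketch.** Near a deterministic distribution, most batches give the slot zero gradient. Adam forgets one deviation before the next occurs, so each deviation contributes about $\eta\psi(A_i)$. The sign of $\mu_n$ then decides whether rare tokens gain on the dominant one.

A group with $k$ successes has $\sum_i\psi(A_i)>0$ exactly when $G/2<k<G$. Pairing $k$ with $G-k$ locates the threshold. A second pairing, over token counts, shows that groups with one error push down every token of probability above one half. Appendix B gives the full proof.

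For binary slots, (3.2) approaches the largest possible entropy. The next result shows that persistence does not require exact neutrality. Put

$$\alpha=\frac1{G\sqrt{G-1}},\qquad \kappa_*=\frac{(G-1)\psi(\alpha)}{\psi((G-1)\alpha)}\in(1,G-1].$$

When $\varepsilon=0$, we have $\kappa_*=G-1$.

**Proposition 3.2** (Survival of a worse token)**.** *Let $V=2$, with one GRPO group of independent rollouts per step. Suppose that token $b$ leads to error with conditional probability $p_n(b)$, where $p_n(2)=\kappa p_n(1)\to0$ for a fixed $\kappa\ge1$. Almost surely, if infinitely many steps are informative:*

*(i) for $\kappa>\kappa_*$, the probability of token 1 tends to one;*

*(ii) for $\kappa<\kappa_*$, the conclusions of Theorem 3.1(b) hold, with constants depending on $\kappa$.*

Thus with $G=16$ and $\varepsilon=0$, Adam retains a token that multiplies the error rate by fourteen.

## 4 Family collapse with an entropy rebound

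In the mode–wording model, accuracy is learned and passes through the threshold. The mode logits behave differently from the wording logits because a correct mode never receives a negative gradient.

*Theorem* 4.1 (Fall and rebound). Train the mode–wording model with one GRPO group per step.

(a) **Families collapse.** For every $\eta$, almost surely there are infinitely many informative steps, $p_n\downarrow0$, and $y_n$ converges to a point mass. If $K\ge2$, then

$$\frac{\log H_y(n)}{\log p_n}\longrightarrow\frac{M}{M+1}. \tag{4.1}$$

(b) **Wording entropy falls.** Fix initial slot distributions, each having a token of probability above $1/2$. For every $\xi>0$ there are $\eta_0,R_*>0$ with the following property. If $\eta\le\eta_0$ and $R_0\le R_*$, then with probability at least $1-\xi$ some step has $R_n<1/2$ and $H_w(n)<\xi$.

(c) **Wording entropy rebounds.** For every $\xi>0$ and all sufficiently small $\eta$, from every initialization,

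$$\liminf_k\langle H_w\rangle_k\ge\log2-\xi\quad\text{almost surely}.$$

(d) **The optimizer is responsible.** If (2.3) is replaced by $x_n=x_{n-1}+\eta g_n$, then $\langle H_w\rangle_k\to0$ almost surely, for every $\eta>0$.

**Proof sketch.** At any time, the leading correct mode has a uniformly positive chance of supplying every later success in an informative group. This gives a single winner. The incorrect logits stay close together and share the negative updates, which gives (4.1).

At low accuracy, almost all informative groups contain one success, and such groups amplify majority tokens. Part (c) follows from Theorem 3.1. Part (d) is a standard martingale argument, included for comparison; see Robertson et al. (2025) for related behavior with tied actions. Appendix C gives the details.

If the initial wording entropy is below $\log2$, parts (b) and (c) give a fall followed by a rise above the starting level. Neither effect shrinks as $\eta\to0$. Meanwhile, (4.1) shows that the exponent found by Anonymous (2027) survives both sampling and Adam.

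## 5 From independent slots to shared parameters

Now replace the slots by a wording distribution with density $P_w$, where $w\in\mathbb R^d$. Wording remains independent of the mode and shares no parameters with it. Assume that $\log P_w$ is twice continuously differentiable in $w$, with derivatives locally bounded uniformly over wordings. This includes smooth autoregressive softmax networks on bounded-length strings.

Write $S=\nabla\log P_w$. In this section, $\varepsilon>0$.

### 5.1 The small-step flow

Freeze all parameters at $\zeta=(\theta,w)$ and draw independent GRPO gradients $g^{(0)},g^{(1)},\dots$. The Adam field of Dereich & Jentzen (2024) is, coordinatewise,

$$D(\zeta)=\mathbb E\left[\frac{(1-\beta_1)\sum_j\beta_1^jg^{(j)}}{\varepsilon+\big((1-\beta_2)\sum_j\beta_2^j(g^{(j)})^2\big)^{1/2}}\right]. \tag{5.1}$$

**Proposition 5.1** (Averaging)**.** *The field $D$ is bounded and locally Lipschitz. As $\eta\to0$, the path $\zeta_{\lfloor t/\eta\rfloor}$ converges in probability to the solution of $\dot\zeta=D(\zeta)$, uniformly on bounded time intervals.*

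### 5.2 Entropy along the flow

Put $a_j(R)=\mathbb E\sum_iA_i^j$ and $\sigma_k^2=a_2(R)\,\mathbb ES_k^2$. Thus $\sigma_k$ is the root-mean-square gradient of $w_k$.

*Theorem* 5.2 (Drift, sign, and reflection).

(a) Fix $\beta_1$ and $\varepsilon$, and let $\delta=1-\beta_2\to0$. Uniformly on compact sets where $\sigma_k>0$,

$$\dot w_k=-\frac{\delta\,a_3(R)\,\mathbb ES_k^3}{2\sigma_k(\varepsilon+\sigma_k)^2}+O(\delta^2),\qquad \operatorname{sign}a_3(R)=\operatorname{sign}(1-2R). \tag{5.2}$$

(b) Fix a point with $R\ne1/2$. For all sufficiently small $\delta$, each of the following entropies has a time derivative with the sign of $R-1/2$.

- *Prefix tree.* Every prefix has its own logits. The claim concerns the next-token entropy at any nonuniform prefix whose logits all satisfy $\sigma_k\ge\varepsilon$.
- *Shared binary head.* Each position independently draws a feature vector $f$, then a token with log-odds $\langle w,f\rangle$, where $w\ne0$. The vector $f$ is an invertible linear image of a bounded, nonzero, spherically symmetric vector. The claim concerns the mean token entropy given $f$.

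(c) Let $K=M=1$ and $R_0<1/2$. For every wording model above and all admissible $\beta_1,\beta_2$, the flow, parameterized by accuracy, satisfies

$$w(R)=w(1-R),\qquad R_0\le R\le1-R_0. \tag{5.3}$$

**Proof sketch.** A gradient enters its own denominator with weight of order $\delta$. Expanding this dependence produces its third moment. Exchanging correct and incorrect rollouts negates every advantage, which gives the reflection. Appendix D gives the proof.

In the setting of (c), training exactly retraces its changes to the wording model once accuracy passes one half. The same entropy therefore occurs at accuracies $R$ and $1-R$.

## 6 Implications for entropy control

For $\varepsilon=0$, the quantity $\mu_n$ is proportional to the expected number of positive advantages minus the expected number of negative ones. It can be estimated from rewards alone, including in batches that mix easy and hard prompts.

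Its sign can also be chosen. From an informative group, keep $k_+$ correct and $k_-$ incorrect rollouts, selected using only the rewards. Give them advantages $1/k_+$ and $-1/k_-$. Given the rewards, the expected gradient is $\nabla\operatorname{logit}R$ for every such choice. However,

$$\sum_i\psi(A_i)=\chi(1/k_+)-\chi(1/k_-)$$

has the sign of $k_+-k_-$. Two choices are of particular interest:

- **Keep one error and all successes.** Theorem 3.1(b) then applies whenever accuracy stays bounded away from zero.
- **Keep equally many of each.** The wording gradient is then symmetric in law, so the wording part of (5.1) is exactly zero. Balanced selection also arises in the down-sampling rule of Xu et al. (2025).

Neither choice prevents family collapse in the mode–wording model. The proof that one mode wins uses only the signs of the advantages and their finite range.

## 7 Discussion

Exactly on-policy GRPO with Adam can lower wording entropy, raise it again, and eliminate all but one correct family in the same run. In our model the rise comes from the optimizer and carries no recovery of solution families.

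The results have four main limits:

- The almost-sure theorems use slots that have their own logits and are visited once by every rollout.
- Long-run averages count informative steps, which become rare as accuracy approaches one.
- The shared-parameter sign law is local and perturbative, and we do not claim it for every network.
- We prove a sufficient mechanism, without showing that it caused the run reported by Anonymous (2027). In other runs, Li (2026) attributes large entropy changes mainly to shifts in the contexts visited.

The mechanism can be tested directly. At fixed contexts, the drift on neutral tokens should reverse with the asymmetry of the advantages and disappear under balanced selection.

## REPRODUCIBILITY STATEMENT

All results are mathematical. Appendices A–D contain the proofs, and no claim depends on an experiment.

# A ADAM WITH RARE GRADIENTS

Constants $c,C>0$ may change between lines. They do not depend on $\eta$ unless stated. We write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$.

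Besides the martingale strong law and Lévy's zero–one law, we use two standard facts.

- *Conditional Borel–Cantelli.* For adapted events $E_n$, the sums $\sum\mathbf 1_{E_n}$ and $\sum\mathbb E_{n-1}\mathbf 1_{E_n}$ are almost surely both finite, or both infinite and asymptotically equivalent.
- *Compensator inequality* (Burkholder et al., 1972). For nonnegative adapted $Z_n$, we have $\mathbb E(\sum\mathbb E_{n-1}Z_n)^4\le C\,\mathbb E(\sum Z_n)^4$.

Fix one coordinate whose gradients lie in a finite set. Call a step *active* if its gradient is nonzero, and let $N(s,n)$ count the active steps in $(s,n]$. Since Adam is odd, the next two lemmas also hold with signs reversed.

**Lemma A.1** (Pending displacement)**.** *There is an adapted sequence $\hat x_n$ with $|x_n-\hat x_n|\le C\eta$ and increments $\eta\Delta_n$ such that:*

*(i) $|\Delta_n|\le C$, and $\Delta_n=0$ when $g_n=0$;*

*(ii) if the $h$ gradients preceding $g_n$ vanish, then $|\Delta_n-\psi(g_n)|\le\omega_h$, where $\omega_h\to0$;*

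*(iii) if all gradients in $(s,n]$ are nonnegative, then $x_n-x_s\ge\eta(cN(s,n)-C)$.*

*Proof.* Let $\rho=\beta_1/\sqrt{\beta_2}<1$ and $U_n=m_n/(\varepsilon+\sqrt{v_n})$. Cauchy–Schwarz gives

$$|m_n|\le\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\rho^2)}}\sqrt{v_n}. \tag{A.1}$$

The step in (2.3) equals $\eta U_n$ times a factor in $[\sqrt{1-\beta_2^n},(1-\beta_1^n)^{-1}]$. Bias correction therefore contributes at most $C\eta$ in total.

Define

$$\Phi(m,v)=\sum_{j\ge0}\frac{\beta_1^jm}{\varepsilon+\beta_2^{j/2}\sqrt v},\qquad \hat x_n=x_0+\eta\sum_{j\le n}U_j+\eta\Phi(\beta_1m_n,\beta_2v_n).$$

We have $|\Phi(m,v)|\le|m|/((1-\rho)\sqrt v)$ and

$$\Delta_n=\Phi(m_n,v_n)-\Phi(\beta_1m_{n-1},\beta_2v_{n-1}).$$

Together with (A.1), this proves the approximation and (i).

Under the hypothesis of (ii), the second term of $\Delta_n$ is $O(\rho^h)$. Also, $(m_n,v_n)$ tends uniformly to $((1-\beta_1)g_n,(1-\beta_2)g_n^2)$ as $h\to\infty$. The function $\Phi$ is continuous for $v>0$, and $g_n$ has finitely many nonzero values. This proves (ii).

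For (iii), let $s<j\le n$. Then $m_j\ge\beta_1^{j-s}m_s+(1-\beta_1)g_j$ and $\beta_2^{j-s}v_s\le v_j\le C$. Hence $U_j\ge c\mathbf 1\{g_j\ne0\}-C\rho^{j-s}$. Sum over $j$. □

**Lemma A.2** (Drift from rare gradients)**.** *Put $q_n=\Pr(g_n\ne0\mid\mathcal F_{n-1})$. For each $\gamma>0$ there are $q_0(\gamma),c,C>0$ with the following property. Let $s\le\sigma$ be stopping times, and suppose that*

$$q_n\le q_0(\gamma),\qquad \mathbb E_{n-1}\psi(g_n)\ge\gamma q_n\qquad(s<n\le\sigma).$$

*On $\{s<\infty\}$ there is a random $r\ge0$, with $\Pr(r>t\mid\mathcal F_s)\le Ce^{-ct}$, such that*

$$x_n-x_s\ge\eta\big(\gamma N(s,n)/4-r\big)\quad\text{for all finite }n\in[s,\sigma].$$

*Proof.* Put $T_0=s$. Let $T_k$ be the $k$th active step in $(s,\sigma]$, or infinity if there is none. Set $Z_k=\Delta_{T_k}$ when $T_k<\infty$, and $Z_k=\gamma$ otherwise.

Sum the drift hypothesis over the steps spent waiting for $T_k$. Since $\psi(0)=0$, this gives

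$$\mathbb E[\psi(g_{T_k});\,T_k<\infty\mid\mathcal F_{T_{k-1}}]\ge\gamma\Pr(T_k<\infty\mid\mathcal F_{T_{k-1}}).$$

The conditional probability that $T_k$ occurs within $h$ steps of $T_{k-1}$ is at most $hq_0$. Lemma A.1 therefore gives

$$\mathbb E[Z_k\mid\mathcal F_{T_{k-1}}]\ge\gamma-\omega_h-Chq_0\ge\gamma/2,$$

after choosing $h$ large and then $q_0$ small.

The $Z_k$ are bounded. Thus $\exp(-c\sum_{j\le k}(Z_j-\gamma/4))$ is a supermartingale for small $c$. Its maximal inequality and the bound $|x-\hat x|\le C\eta$ finish the proof. □

**Lemma A.3** (Binomial pairing)**.** *Let $G\ge3$. Suppose that $f(0)=0$, $f(G-k)=-f(k)$, and $f(k)>0$ for $0<k<G/2$. Then*

$$\mathbb Ef(\operatorname{Bin}(G,t))=t(1-t)(1-2t)P(t)$$

*for a polynomial $P$ that is strictly positive on $[0,1]$.*

*Proof.* The terms $k$ and $G-k$ sum to

$$f(k)\binom Gk\,t^k(1-t)^k\big[(1-t)^{G-2k}-t^{G-2k}\big].$$

The bracket is $1-2t$ times a polynomial that is positive on $[0,1]$. After division by $t(1-t)(1-2t)$, every pair is nonnegative and the pair $k=1$ is strictly positive. □

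# B PROOF OF THE THRESHOLD

We test whether rare tokens can invade a nearly deterministic distribution. The same principle underlies stochastic persistence in ecology (Schreiber et al., 2011).

## B.1 Attraction and repulsion

Let $q_{n,b}$ be the conditional probability that step $n$ is active for logit $b$. Fix $u_*\in(1/2,1)$ and $\gamma>0$. We say that token $a$ *repels above $u_*$* at step $n$ if $u_{n-1,a}>u_*$ implies

$$\mathbb E_{n-1}\psi(g_{n,a})\le-\gamma q_{n,a},\qquad \mathbb E_{n-1}\psi(g_{n,b})\ge\gamma q_{n,b}\quad(b\ne a), \tag{B.1}$$

$$\max_bq_{n,b}\le q_0(\gamma),\qquad q_{n,a}\ge\gamma\nu_n(1-u_{n-1,a}). \tag{B.2}$$

It *attracts above $u_*$* if the same holds with $\psi$ replaced by $-\psi$.

Write $\lambda_n=\operatorname{logit}u_{n,a}$. Start at a stopping time $s$, and stop when $u_{n,a}\le u_*$ or the relevant property is about to fail. Apply Lemma A.2 to all $V$ logits. On this interval,

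$$\begin{aligned}\lambda_n-\lambda_s&\le\eta\big(2r-\gamma N_a(s,n)/4\big)&&\text{under repulsion},\\ \lambda_n-\lambda_s&\ge\eta\big(\gamma N_a(s,n)/4-2r\big)&&\text{under attraction}.\end{aligned} \tag{B.3}$$

Here $N_a$ counts steps that are active for logit $a$, and $\Pr(r>t\mid\mathcal F_s)\le Ce^{-ct}$.

In the next two proofs, fix $n_0$. Let $\tau$ be the first $n\ge n_0$ such that the assumed property fails at step $n+1$. A countable union over $n_0$ reduces each claim to the event $\{\tau=\infty\}$.

**Lemma B.1** (Trapping)**.** *Almost surely, if $a$ attracts above $u_*$ at all late steps and $\limsup u_{n,a}=1$, then $u_{n,a}\to1$.*

*Proof.* Let $0<\xi<1-u_*$, and choose $t$ with $Ce^{-ct}\le\xi$. Let $s\ge n_0$ be the first time that $\lambda_s>\operatorname{logit}(1-\xi)+2\eta t$. By (B.3),

$$\Pr\big(\tau=\infty,\ s<\infty,\ \inf_{n\ge s}u_{n,a}<1-\xi\big)\le\xi.$$

Let $\xi\downarrow0$. □

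**Lemma B.2** (Escape and occupation)**.** *Almost surely, if $a$ repels above $u_*$ at all late steps and infinitely many steps are informative, then $u_{n,a}\le u_*$ infinitely often. On the same event, for fixed $u^\circ\in(u_*,1)$ and small $\eta$,*

$$\limsup_k\frac1k\,\#\{j\le k:u_{t_j-1,a}>u^\circ\}\le Ce^{-c/\eta}. \tag{B.4}$$

*Proof.* Put $\lambda_*=\operatorname{logit}u_*$. Consider an excursion from a stopping time $s\in[n_0,\tau)$ to the first time $\sigma$ at which $\lambda_\sigma\le\lambda_*$ or $\sigma=\tau$. By (B.3),

$$N_a(s,\sigma)\le1+C\big(r+|\lambda_s-\lambda_*|/\eta\big).$$

Put $Q=\sum_{s<n\le\sigma}q_{n,a}$. The compensator inequality gives

$$\mathbb E[Q^4\mid\mathcal F_s]\le C\big(1+|\lambda_s-\lambda_*|/\eta\big)^4. \tag{B.5}$$

By (B.2) and (B.3),

$$\sum_{s<n\le\sigma}\nu_n\le C\big(1+e^{\lambda_s+2\eta r}\big)Q<\infty. \tag{B.6}$$

An infinite excursion therefore contains only finitely many informative steps. This proves the first claim for every $\eta$.

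For the second claim, put $\lambda^\circ=\operatorname{logit}u^\circ$ and $\lambda'=(\lambda_*+\lambda^\circ)/2$. Start excursion $j$ at the first time $s_j<\tau$ after the previous excursion at which $\lambda\ge\lambda'$. Steps have size at most $C\eta$, so $\lambda_{s_j}\le\lambda'+C\eta$ for $j\ge2$.

Let $Y_j$ be the sum of $\nu_n\mathbf 1\{\lambda_{n-1}>\lambda^\circ\}$ over excursion $j$, or zero if that excursion does not occur. For $j\ge2$ and small $\eta$, reaching $\lambda^\circ$ requires $r\ge c/\eta$. Hence

$$Y_j\le Ce^{2\eta r}Q\,\mathbf 1\{r\ge c/\eta\}.$$

Cauchy–Schwarz and (B.5) give $\mathbb E[Y_j^2\mid\mathcal F_{s_j}]\le Ce^{-c/\eta}$. Also, $Y_1$ is finite by (B.6). The martingale strong law yields

$$\limsup_J\frac1J\sum_{j\le J}Y_j\le Ce^{-c/\eta}.$$

Between successive excursions, $\lambda$ rises from at most $\lambda_*$ to at least $\lambda'$. For small $\eta$, Lemma A.1(i) shows that this requires an informative step. Thus at most $k+1$ excursions begin by time $t_k$. Conditional Borel–Cantelli now gives (B.4). □

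**Lemma B.3** (Reachability)**.** *For a neutral slot with infinitely many informative steps, almost surely $\limsup u_{n,a}\in\{0,1\}$ for every $a$.*

*Proof.* Fix $\xi>0$ and a time $s$ with $u_{s,a}\ge\xi$. At each following informative step, require the rollouts with $A_i\ge0$ to use token $a$, and all other rollouts to avoid it. Then $g_a>0$ and $g_b\le0$ for $b\ne a$.

After $k$ such steps, Lemma A.1(iii) gives $\lambda_n-\lambda_s\ge\eta(ck-C)$. Thus $u_a$ stays bounded away from zero and exceeds $1-\xi$ within a bounded number of informative steps.

Until then, each requirement has conditional probability at least $\min(u_a,1-u_a)^B$. This is bounded below in terms of $\eta$ and $\xi$. So, with uniformly positive probability, either $u_a$ exceeds $1-\xi$ after time $s$ or informative steps cease.

By Lévy's zero–one law, if $u_{n,a}\ge\xi$ infinitely often and informative steps never cease, then $u_{n,a}>1-\xi$ at arbitrarily late times. Let $\xi\downarrow0$. □

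## B.2 Proof of Theorem 3.1

For a token of probability $u$, the gradient is $g=\sum_iA_iI_i$, where the $I_i$ are independent Bernoulli$(u)$ variables, independent of $A$. Isolating the event of exactly one occurrence gives

$$\mathbb E\psi(g)=u\mu+O(\nu u^2),\qquad \Pr(g\ne0)\le B\nu u. \tag{B.7}$$

Since $g=-\sum_iA_i(1-I_i)$, we also have

$$\mathbb E\psi(g)=-(1-u)\mu+O(\nu(1-u)^2),\qquad \Pr(g\ne0)\le B\nu(1-u). \tag{B.8}$$

Finally, $g\ne0$ whenever one specified rollout with nonzero advantage is the only one lacking the token. Therefore

$$\Pr(g\ne0)\ge2^{-B}\nu(1-u)\qquad(u\ge1/2). \tag{B.9}$$

**Parts (a) and (b).** Take $u_*$ close to one, and decrease $\gamma$ if necessary. By (B.7)–(B.9), every token eventually attracts above $u_*$ under (a) and eventually repels under (b).

Under (a), some token has $\limsup u_{n,a}\ge1/V$. Lemmas B.3 and B.1 show that its probability tends to one.

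Under (b), suppose that $H_n\to0$. Logit steps are bounded, so $u_n$ must converge to one vertex. This contradicts Lemma B.2. Moreover, $H(u)\ge-\log\max_au_a$, so (B.4) gives

$$\liminf_k\langle H\rangle_k\ge(1-Ce^{-c/\eta})\log(1/u^\circ). \tag{B.10}$$

**Part (c).** In a mixed group with $k$ successes, write the advantages as $A_+$ and $-A_-$. Since $kA_+=(G-k)A_-$,

$$\sum_i\psi(A_i)=kA_+\big[\chi(A_+)-\chi(A_-)\big].$$

This expression is negative for $k<G/2$ and changes sign under $k\mapsto G-k$. Lemma A.3 gives

$$\mu=R(1-R)(2R-1)P(R),\qquad \min_{[0,1]}P>0.$$

Since $\nu\le G^2R(1-R)$, the threshold assertions follow.

For (3.2), condition on exactly one error and on $j$ occurrences of a given token. The incorrect rollout carries that token with probability $j/G$. The gradient is $-\alpha(G-j)$ if it does, and $\alpha j$ otherwise. For $0<j<G$,

$$\mathbb E[\psi(g)\mid\text{one error},\,j]=\frac{\alpha j(G-j)}G\big[\chi(\alpha j)-\chi(\alpha(G-j))\big].$$

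The expectation is zero at $j=0$ and $j=G$. This function satisfies Lemma A.3, and $j\sim\operatorname{Bin}(G,u)$.

An informative group has exactly one error with probability $1-O(p)$. For any advantage vector, $g\ne0$ has conditional probability at most $G^2u(1-u)$. Consequently, for a polynomial $P_1$ that is positive on $[0,1]$,

$$\mathbb E\psi(g)=\nu\,u(1-u)\big[(1-2u)P_1(u)+O(p)\big]. \tag{B.11}$$

Fix any $u_*>1/2$. If one token has probability above $u_*$, all others have probability below $1-u_*$. Equations (B.9) and (B.11), together with $\nu\le Gp$, show that every token repels above $u_*$ once $p$ is small. Choose $u_*<u^\circ$ close to $1/2$ in (B.10). □

Exchanging successes and errors also proves the following statement, which we use in Appendix C:

> For each $u_*>1/2$ there is $R_1\in(0,1/2)$ such that every token attracts above $u_*$ whenever $R\le R_1$. (B.12)

## B.3 Proof of Proposition 3.2

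Let $b$ be the rare token, with probability $u$, and let $a$ be the other token. Drop the time index and write $p=p(1)$.

Suppose that exactly one rollout carries $b$. It is the only error with probability $p(b)+O(p^2)$. Some other rollout is the only error with probability $(G-1)p(a)+O(p^2)$. Hence

$$\mathbb E\psi(g_b)=Gu\,\psi((G-1)\alpha)\big[\kappa_*p(a)-p(b)\big]+O\big(up(u+p)\big).$$

For small $u$ and $p$, we also have $g_a=-g_b$, $\Pr(g_b\ne0)\asymp up$, and $\nu\asymp p$.

If $\kappa<\kappa_*$, both tokens eventually repel above some $u_*$. The proof of Theorem 3.1(b) applies.

If $\kappa>\kappa_*$, token 1 attracts and token 2 repels. Lemma B.2 gives $\limsup u_{n,1}>0$. Given the rewards, the tokens are independent, with probabilities within constant factors of $u_{n-1}$ at late steps. The proof of Lemma B.3 therefore gives $\limsup u_{n,1}=1$. Lemma B.1 finishes the argument. □

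# C PROOF OF THEOREM 4.1

## C.1 Family collapse

Constants in this subsection may depend on $\eta$ and the initialization.

Correct logits receive only nonnegative gradients, and incorrect logits only nonpositive ones. Adam preserves these signs, so $p_n$ is nonincreasing. If informative steps ceased, Lemma A.1 would keep all logits bounded. Then $\nu_n$ would stay bounded below, contradicting conditional Borel–Cantelli.

After $k$ informative steps, some correct logit has been active at least $k/K$ times. Lemma A.1(iii) gives $p_{t_k}\le Ce^{-ck}$. Both of the following events therefore have conditional probability at most $Cke^{-ck}$:

- the waiting time $t_{k+1}-t_k$ is at most $k$;
- the next informative group contains more than one error.

Almost surely, the waiting times tend to infinity and every late informative group has exactly one error.

We next use the monopoly argument for strongly reinforced urns; see Davis (1990). At any time, let $j$ be a leading correct mode. Suppose that all successes in the next $k$ informative groups use $j$. By Lemma A.1, its logit then exceeds every other correct logit by at least $ck-C$. The probability that this continues forever is at least

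$$\prod_{k\ge0}\big(1+Ke^{C-ck}\big)^{-G}>0.$$

By Lévy's zero–one law, one correct mode eventually supplies all successes in informative groups. The other correct logits stay bounded.

Put $b=\eta\psi((G-1)\alpha)$. By Lemma A.1(ii), the winning logit is $bk+o(k)$ between $t_k$ and $t_{k+1}$. The incorrect logits have sum $-bk+o(k)$.

An incorrect mode whose logit is more than $2\log k$ below another incorrect logit appears at $t_k$ with conditional probability at most $G/k^2$. Almost surely, this happens only finitely often. Incorrect logits never rise, and each moves a bounded amount from one of its appearances to the next. Their differences are therefore $O(\log k)$, so each equals $-bk/M+o(k)$.

It follows that

$$\log p_n=-b(1+1/M)k+o(k).$$

If $K\ge2$, then $\log H_y(n)=-bk+o(k)$. This proves (a). Part (c) follows by applying Theorem 3.1(c) to each slot. □

## C.2 The initial fall

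Choose $u_*>1/2$ below all the initial majority probabilities, and take $R_1$ from (B.12). Let $\tau$ be the first time that accuracy exceeds $R_1$. It is finite by (a), and $R_\tau<1/2$ for small $\eta$.

By Lemma A.1, $k$ informative steps change $\operatorname{logit}R$ by at most $C\eta(k+1)$. Given any $\Lambda$, we can thus choose $R_*$, independently of $\eta\le1$, so that $\tau\ge t_k$ for $k=\lfloor\Lambda/\eta\rfloor$.

Fix a slot, its initial majority token $a$, and that token's log-odds $\lambda_n$. Choose $Z>\lambda_0$ so that $\lambda\ge Z$ forces entropy below $\xi$. Let $s$ be the first time that $\lambda\ge Z+1$.

Apply (B.3) from time zero, and again from time $s$. With probability tending to one as $\eta\to0$, both values of $r$ are at most $\eta^{-1/2}$. On this event, for small $\eta$, we have $u_a>u_*$ through time $\tau$, and

$$\lambda_\tau\ge\lambda_0-2\sqrt\eta+\eta\gamma N_a(0,\tau)/4. \tag{C.1}$$

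On the same event, $s\le\tau$ implies $\lambda_\tau\ge Z$.

While $\operatorname{logit}u_*<\lambda<Z+1$, an informative step is active for $a$ with conditional probability at least $c_Z>0$, by (B.9). Apply Azuma's inequality to the first $k$ informative steps. Outside an event of vanishing probability, $s>\tau$ implies $N_a(0,\tau)\ge c_Zk/2$.

Choose $\Lambda$ with $\gamma c_Z\Lambda/8>Z+2$. Then (C.1) contradicts $s>\tau$. Hence $\lambda_\tau\ge Z$ with probability tending to one, uniformly over $R_0\le R_*$. A union bound over the slots proves (b). □

## C.3 Plain gradient ascent

There are infinitely many informative steps, by the same argument as in C.1. Index time by these steps.

For two tokens in one slot, $d_k=x_a-x_b$ is a martingale with bounded increments. When $u_a,u_b\ge\xi$, its conditional variance is bounded below and $|d_k|\le\log(1/\xi)$. Convexity shows that $\sqrt{1+d_k^2}$ has conditional drift at least $c\mathbf 1\{u_a,u_b\ge\xi\}$, where $c>0$ depends on $\eta$ and $\xi$.

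Both $d_k$ and the martingale part of $\sqrt{1+d_k^2}$ are $o(k)$ almost surely. Thus the steps with $u_a,u_b\ge\xi$ have density zero. Taking all pairs and letting $\xi\downarrow0$ proves (d). □

# D PROOFS FOR SHARED PARAMETERS

## D.1 Proof of Proposition 5.1

By (A.1), the field is bounded and each step is $O(\eta)$. All parameters therefore stay in a compact set on a bounded time interval.

For two gradient histories, $\varepsilon>0$ and (A.1) give

$$|U_n-U_n'|\le C\sum_{j\ge0}\beta_2^{j/2}|g_{n-j}-g_{n-j}'|. \tag{D.1}$$

On a compact set, scores are bounded and Lipschitz, and batch laws are Lipschitz in total variation. Gradients at $\zeta$ and $\zeta'$ can thus be coupled with $\mathbb E|g-g'|\le C|\zeta-\zeta'|$. By (D.1), the field $D$ is locally Lipschitz.

Couple the $h$ steps following time $n-h$ with independent gradients at the frozen parameter $\zeta_{n-h}$. Then

$$\big|\mathbb E[U_n\mid\mathcal F_{n-h}]-D(\zeta_{n-1})\big|\le C\big(\eta h+\beta_2^{h/2}\big).$$

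The variables $U_n-\mathbb E[U_n\mid\mathcal F_{n-h}]$ split into $h$ bounded martingale-difference sequences. Over $O(1/\eta)$ steps, their maximal partial sum, multiplied by $\eta$, has $L^2$ norm $O(\sqrt{\eta h})$.

The first $h$ steps and the bias correction contribute $O(\eta h)$. Take $h=\lceil\eta^{-1/2}\rceil$ and apply Gronwall's inequality. □

## D.2 Proof of Theorem 5.2

**Part (a).** The scores are centered, independent across rollouts, and independent of $A$. For coordinate $k$, this gives

$$\mathbb Eg=0,\qquad \mathbb Eg^2=\sigma_k^2,\qquad \mathbb Eg^3=a_3\,\mathbb ES_k^3.$$

Put $F(v)=(\varepsilon+\sqrt v)^{-1}$. Write the second-moment sum in (5.1) as

$$v=v_{-j}+\delta\beta_2^j(g^{(j)})^2.$$

The variable $v_{-j}$ is independent of $g^{(j)}$. It has mean $\sigma_k^2+O(\delta)$ and variance $O(\delta)$. Hoeffding's inequality gives $\Pr(v_{-j}<\sigma_k^2/2)\le e^{-c/\delta}$.

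On the complementary event, expand $F$ about $v_{-j}$. The constant term contributes nothing because $\mathbb Eg^{(j)}=0$. Next expand $F'$ about $\sigma_k^2$. Uniformly in $j$,

$$\mathbb E[g^{(j)}F(v)]=\delta\beta_2^jF'(\sigma_k^2)\,\mathbb Eg^3+O(\delta^2).$$

Summing with weights $(1-\beta_1)\beta_1^j$ proves the expansion.

A group with $j$ successes has $\sum_iA_i^3=jA_+(A_+^2-A_-^2)$. This satisfies Lemma A.3, which gives the sign of $a_3$.

**Part (b), prefix tree.** Suppose that the prefix is reached with probability $m$. For a token of conditional probability $u$,

$$\sigma^2=a_2m\,u(1-u),\qquad \mathbb ES^3=m\,u(1-u)(1-2u).$$

Its logit therefore has velocity $-\delta a_3\varphi(u)+O(\delta^2)$, where

$$\varphi(u)=\frac{1-2u}{2a_2}\cdot\frac{\sigma}{(\varepsilon+\sigma)^2}.$$

The last factor decreases in $\sigma$ for $\sigma\ge\varepsilon$. Considering $u<1/2$ and $u>1/2$ separately shows that $\varphi$ is strictly decreasing on this range. Hence

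$$\dot H=\delta a_3\operatorname{Cov}_{a\sim u}\big(\log u_a,\varphi(u_a)\big)+O(\delta^2),$$

and the covariance is strictly negative at a nonuniform prefix.

**Part (b), shared head.** Put $z=\langle w,f\rangle$ and $u=(1+e^{-z})^{-1}$. Then

$$\partial_kH=-\mathbb E[f_k\,z\,u(1-u)],\qquad \mathbb ES_k^3=L\,\mathbb E[f_k^3\,u(1-u)(1-2u)].$$

Spherical symmetry gives a decomposition $f_k=c_kz+e_k$, where $e_k$ is conditionally symmetric given $z$ and $\sum_kw_kc_k=1$. Thus

$$\mathbb E[f_k\mid z]=c_kz,\qquad \mathbb E[f_k^3\mid z]=c_kz\big(c_k^2z^2+3\mathbb E[e_k^2\mid z]\big).$$

Since $z(1-2u)<0$ for $z\ne0$, both $\partial_kH$ and $\mathbb ES_k^3$ have the sign of $-c_k$. At least one $c_k$ is nonzero. Substituting (5.2) into $\dot H=\sum_k\partial_kH\,\dot w_k$ gives the stated sign.

**Part (c).** Flipping all rewards replaces $R$ by $1-R$ and negates every advantage. The wording field therefore satisfies

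$$D_w(w,1-R)=-D_w(w,R).$$

Let $\ell=\operatorname{logit}R$. With $k$ successes, the two mode gradients are $\pm\sqrt{k(G-k)}/G$. Their laws are unchanged by $R\mapsto1-R$. Thus $\dot\ell$ is a positive, even, locally Lipschitz function of $\ell$, and $\ell$ increases without bound.

The right-hand side of the equation for $\mathrm dw/\mathrm d\ell$ is consequently odd in $\ell$. Both $w(\ell)$ and $w(-\ell)$ solve this equation, and they agree at $\ell=0$. Uniqueness gives (5.3). □
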